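# Optimal Instance Specific Approximations for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** To measure the quality of a solution on a given instance, one needs an upper bound on the optimum of that instance. For monotone submodular maximization under a cardinality constraint, the DUAL method of Balkanski, Qian and Singer provably certifies a ratio of $1/2$. Chakrabarty and Cote improved this to $1-1/e$. That ratio is optimal in the worst case, but such bounds are meant for instances that are not worst case.

We give a single method that is optimal on every class of objectives closed under sums and minors. Its bound is valid, with high probability, for all monotone submodular functions. On each such class it certifies, up to $\epsilon$, the best ratio that any valid method with subexponentially many queries can certify. For fixed $\epsilon$ it runs in quasi-polynomial time, and in polynomial time when the budget is a constant fraction of the ground set. We also give a polynomial-time method for all budgets. It certifies the optimal ratio $1-c(1-1/r)^r$, up to $\epsilon$, when the objective has curvature $c$ and is a sum of submodular functions of $r$ elements each.

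## 1 Introduction

Submodular maximization algorithms often find much better solutions than their worst-case guarantees predict. Since the optimum $\mathrm{OPT}$ is hard to compute, establishing this for a solution $S$ requires a bound $U\ge \mathrm{OPT}$, which certifies the ratio $f(S)/U$. Balkanski, Qian and Singer [2] introduced DUAL for this purpose and proved that it certifies at least $1/2$ for the greedy solution. Chakrabarty and Cote [4] gave a method that certifies $1-1/e$.

No efficient method certifies more on all instances [9]. But dividing the greedy value by $1-1/e$ has the same guarantee and reveals nothing about the instance. The worst-case ratio therefore leaves the main question open.

> *Can one method certify as much as any other on every natural class of objectives, without being told the class?*

**Our contribution.** We answer this question positively. We give two methods, each returning a feasible set $S$ and a bound $U$ that requires no assumption beyond monotonicity and submodularity.

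- **LINEAR (Theorem 1)** runs in polynomial time, and its bound is always valid. It certifies $1-c(1-1/r)^r-\epsilon$, where $c$ is the curvature and $f$ is a sum of monotone submodular functions of at most $r$ elements each. For example, it certifies $3/4-\epsilon$ for covering the edges of a graph. The ratio is optimal for all $c$ and $r$ (Proposition 1).
- **UNIVERSAL (Theorem 2)** is our main method. For every class $\mathcal C$ containing $f$ and closed under sums and minors, it certifies $\alpha^*(\mathcal C,k/n)-\epsilon$. Here $\alpha^*$ is the best ratio that any method with $2^{o(n)}$ queries can certify on $\mathcal C$ at that value of $k/n$, even a method designed for $\mathcal C$ with unlimited computation. On explicit instances, UNIVERSAL beats DUAL by a constant factor however DUAL's input sets are chosen (Proposition 2).

Taking the minimum with earlier bounds preserves these guarantees, so both methods can be made at least as tight as [2, 4, 15] on every instance. The price is running time. Both are much slower than DUAL, and UNIVERSAL takes time $(n/\epsilon)^{O(\epsilon^{-1}\log(n/(\epsilon k)))}$. Its bound may also fail, with probability at most $2^{-n}$.

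### 1.1 Technical overview

Both methods maintain a fractional solution $x$. In each round they construct a concave upper bound on $f$ that is small at $x$, and then move $x$ by a gradient step. A regret bound shows that the average of these functions is small on all feasible sets.

In Section 2 the upper bounds are linear and come from sets sampled along a curve from $0$ to $x$. In Section 3 we group the elements by their value in $x$. The restriction of the multilinear extension to these groups, each split by an unknown optimal set, is a polynomial in few variables. We can estimate its values and first derivatives along a diagonal. A linear program then finds the largest optimal value compatible with these data.

The main step shows that this program loses nothing. From its solution we construct a function with a hidden set of value about $U$ that cannot be distinguished from an average of renamed copies of $f$, slightly perturbed. That average has optimum at most about $f(S)$, yet no valid method can bound it substantially below $U$.

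### 1.2 Related work

**Instance specific bounds.** DUAL [2] minimizes a bound over a given collection of base sets. Chakrabarty and Cote [4] construct dual solutions to the linear program of Nemhauser and Wolsey [10]. Zhang, Tang and Tang [15] extend these ideas to knapsack constraints and combine several base sets in one program. The linear inequalities in Section 2 go back to [11] and are the "removing" inequalities of [15]. Our contribution there is the choice of base sets and the resulting guarantee. Du [5] gives certificates for DR-submodular polynomials.

**Better ratios for special classes.** Sviridenko, Vondrák and Ward [13] obtain $1-c/e-\epsilon$ by splitting off an additive part of $f$, and we use their split. Since $c$ is easy to compute, their result already certifies that ratio with high probability. Ageev and Sviridenko [1] obtain $1-(1-1/r)^r$ for explicitly given coverage functions. Filmus, Schwartz and Smal [7] study constant $k/n$, including oracle access to a function promised to be a coverage function. Our bounds rely on no such promise. Our sampling curve is related to measured continuous greedy [6] and non-oblivious local search [8].

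**Hardness from gaps.** Theorem 2 is modeled on Raghavendra's theorem [12] that one relaxation is optimal for every constraint satisfaction problem. Lemma 5 adapts Vondrák's symmetry gap construction [14], including its smoothing on a logarithmic scale. A recent preprint [17] matches a symmetry gap bound algorithmically for non-monotone DR-submodular maximization. It concerns approximation on one class, whereas we need a bound that is valid on all functions and optimal on every closed class.

### 1.3 Preliminaries

All set functions are monotone and submodular, vanish on $\emptyset$, and are accessed by value queries. Write $f_A(T)=f(A\cup T)-f(A)$, $n=|N|$ and $\mathrm{OPT}=\max_{|T|\le k}f(T)$, where $1\le k<n$. We scale the nonzero input so that $\max_a f(a)=1$. Then $\mathrm{OPT}\ge1$ and $f\le n$.

Let $P=\{x\in[0,1]^N:\sum_a x_a\le k\}$. The random set $R(x)$ contains each $a$ independently with probability $x_a$, and $F(x)=\mathbb E f(R(x))$. A $C^2$ function on a cube is *DR* if all its first partial derivatives are nonnegative and all its second partial derivatives are nonpositive. It is *strictly DR* if all these inequalities are strict. The polynomial $F$ is DR, and $\partial_aF\le1$.

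We use three standard facts.

1. **Rounding [1, 3].** For $x\in P$, randomized pipage rounding returns a feasible set of expected value at least $F(x)$. One run therefore has value at least $F(x)-\delta$ with probability at least $\delta/(n+\delta)$. To *round $x$ with error $\delta$* is to keep the best of polynomially many runs.
2. **Online gradient ascent [16].** Let $\Gamma_1,\dots,\Gamma_J$ be concave functions on $P$, possibly chosen adaptively. Let $\nabla_t$ be a supergradient of $\Gamma_t$ at $x^t$ with $\|\nabla_t\|_\infty\le\Lambda$. Let $x^{t+1}$ be the Euclidean projection of $x^t+\nabla_t/(\Lambda\sqrt J)$ onto $P$. Then for all $x\in P$,
$$\frac1J\sum_t\Gamma_t(x)\le\frac1J\sum_t\Gamma_t(x^t)+\frac{\Lambda n}{\sqrt J}.\tag{1}$$
3. **The Markov brothers' inequality.** A polynomial $q$ of degree at most $n$ satisfies $\max_{[0,1]}|q'|\le2n^2\max_{[0,1]}|q|$.

Sample sizes are chosen so that each method has total failure probability at most $2^{-n}$, which costs a polynomial factor. We assume that $1/\epsilon\ge4$ is an integer.

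## 2 Instance Specific Approximations for Decomposable Functions

As a warm-up, we develop the polynomial-time method. The *curvature* of $f$ is the least $c\in[0,1]$ such that $f_{N-a}(a)\ge(1-c)f(a)$ for all $a$. The *arity* of $f$ is the least $r$ such that $f$ is a sum of monotone submodular functions that each depend on at most $r$ elements. We always have $r\le n$. A coverage function in which each item lies in at most $r$ sets has arity at most $r$. Put $\lambda_r=(1-1/r)^r<1/e$.

### 2.1 The linear bounds

Let $m_a=f_{N-a}(a)$ and $f^0(T)=f(T)-\sum_{a\in T}m_a$. The function $f^0$ is monotone and submodular. It has arity at most $r$, since the additive part can be subtracted from each summand separately. For a base set $A$, define
$$\ell_A(x)=m\cdot x+f^0(A)+\sum_{a\notin A}f^0_A(a)\,x_a .$$
This function is nonnegative on the cube, and the coefficient of each $x_a$ lies in $[0,1]$.

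**Lemma 1.** *For all sets $A$ and $T$, we have $\ell_A(\mathbf 1_T)\ge f(T)$.*

*Proof.* We have $f^0(T)\le f^0(A\cup T)\le f^0(A)+\sum_{a\in T\setminus A}f^0_A(a)$. Add $m\cdot\mathbf 1_T$. ∎

### 2.2 Warm-up: choosing the base sets

For $x\in P$ and $\tau\in[0,1]$, let $x[\tau]$ have coordinates $1-(1-x_a)^\tau$, with $x[0]=0$.

> **Method 1: LINEAR**
>
> Set $J=(n/\epsilon)^2$ and $x^1=0$. For $t=1,\dots,J$:
>
> 1. For all integers $0\le i<j\le n$, draw polynomially many samples of $R(x^t[i/j])$.
> 2. Let $A_t$ be the sample $A$ minimizing $\ell_A(x^t)$.
> 3. Round $x^t$ with error $\epsilon$.
> 4. Obtain $x^{t+1}$ by a gradient step for $\ell_{A_t}$, with $\Lambda=1$.
>
> Return the best rounded set $S$ and $U=\max_{x\in P}\frac1J\sum_t\ell_{A_t}(x)$.

**The analysis.** We first show that some point of the curve gives a bound close to $F(x)$.

**Lemma 2.** *Let $x\in P$ and $V=\min_{0\le i<r}\mathbb E\,\ell_{R(x[i/r])}(x)$. Then $F(x)\ge(1-c\lambda_r)V$.*

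*Proof.* We claim that every function $g$ of arity at most $r$ satisfies
$$\sum_a x_a g(a)\le r\,\mathbb E\, g(R(x[1/r])).\tag{2}$$
By linearity, assume that $g$ depends on at most $r$ elements. If $|B|\le r$, the AM–GM inequality gives $\prod_{a\in B}(1-x_a)^{1/r}\le1-\frac1r\sum_{a\in B}x_a$. Thus $R(x[1/r])$ meets $B$ with probability at least $\frac1r\sum_{a\in B}x_a$. Apply this to $B=\{a:g(a)>\theta\}$ and integrate over $\theta>0$. Since $g(T)\ge\max_{a\in T}g(a)$, this proves (2).

Let $V^0=V-m\cdot x$ and $\phi_i=\mathbb E f^0(R(x[i/r]))$. Apply (2) to $g=f^0_A$ and average over $A=R(x[i/r])$. The union of $A$ with an independent copy of $R(x[1/r])$ is distributed as $R(x[(i+1)/r])$. Hence
$$V^0\le\phi_i+r(\phi_{i+1}-\phi_i)\qquad(0\le i<r).$$
Since $\phi_0=0$, induction gives $\phi_r\ge(1-\lambda_r)V^0$.

Taking $i=0$ in the definition of $V$ gives $V^0\le\sum_ax_af^0(a)$. The definition of curvature gives $(1-c)f^0(a)\le c\,m_a$. Thus $(1-c)V^0\le c\,m\cdot x$, that is, $V^0\le cV$. We conclude that
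$$F(x)=m\cdot x+\phi_r\ge V-\lambda_rV^0\ge(1-c\lambda_r)V.\qquad∎$$

**Theorem 1.** *LINEAR runs in time $\mathrm{poly}(n,1/\epsilon)$ and always returns a feasible $S$ and a bound $U\ge\mathrm{OPT}$. If $f$ has curvature $c$ and arity $r$, then with probability at least $1-2^{-n}$,*
$$f(S)\ge\big(1-c(1-1/r)^r-3\epsilon\big)\,U .$$

*Proof.* Lemma 1 gives $U\ge\mathrm{OPT}$. Put $\alpha=1-c\lambda_r$. A nonnegative random variable is at most $1+\epsilon$ times its mean with probability at least $\epsilon/(1+\epsilon)$. By Lemma 2, with the stated probability every round satisfies
$$\ell_{A_t}(x^t)\le(1+\epsilon)F(x^t)/\alpha\le(1+\epsilon)(f(S)+\epsilon)/\alpha .$$
By (1), $U\le(1+\epsilon)(f(S)+\epsilon)/\alpha+\epsilon$. The claim follows because $U\ge1$. ∎

## 3 Instance Specific Approximations for General Submodular Classes

We now develop the main method. We first define the benchmark it competes with.

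**Definition 1.** A class of monotone submodular functions is *closed* if it is preserved by nonnegative linear combinations, renaming elements, adding null elements, restricting to a subset, and contraction $f\mapsto f_A$.

Examples include weighted coverage functions, nonnegative combinations of matroid rank functions, functions of curvature at most $c$, functions of arity at most $r$, and intersections of these classes.

**Definition 2.** A *bounding method* is a randomized algorithm that, on every monotone submodular instance, outputs at least $\mathrm{OPT}$ with probability at least $2/3$. It *certifies $\alpha$ on $(\mathcal C,\beta)$* if, on every instance with objective in $\mathcal C$ and $k=\beta n$, it outputs at most $\mathrm{OPT}/\alpha$ with probability at least $2/3$. Let $\alpha^*(\mathcal C,\beta)$ be the supremum of the ratios certified by bounding methods that make $2^{o(n)}$ queries.

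A competing method may depend on $\mathcal C$ and $\beta$, and it need not find a solution. Like DUAL, it must remain valid outside $\mathcal C$. Clearly $\alpha^*\le1$ for every closed class containing a nonzero function.

### 3.1 The relaxation

Let $\Pi=(N_1,\dots,N_d)$ partition $N$ into nonempty parts of sizes $n_j$. For $y\in[0,1]^d$, let $y^\Pi\in[0,1]^N$ equal $y_j$ on $N_j$. Put
$$\Phi(y)=F(y^\Pi),\qquad D_a(y)=\partial_aF(y^\Pi).$$

For $T\subseteq N$ and $u,v\in[0,1]^d$, let $\Psi_T(u,v)$ be the value of $F$ at the point that equals $u_j$ on $N_j\cap T$ and $v_j$ on $N_j\setminus T$. For $x\in[0,1]^N$, let $\Psi_x=\mathbb E\,\Psi_{R(x)}$. This is a DR polynomial of degree at most $n$ with values in $[0,n]$. By the chain rule,
$$\Psi_x(y,y)=\Phi(y),\qquad \partial_{u_j}\Psi_x(y,y)=\sum_{a\in N_j}x_aD_a(y),\qquad\Psi_x(\mathbf1,\mathbf0)=F(x).\tag{3}$$

The relaxation optimizes over all polynomials that approximately satisfy the first two identities. Let $\xi=(\epsilon/n)^C$, for a sufficiently large absolute integer constant $C$. A *grid point* is a point of the cube whose coordinates are multiples of $\xi$. A polynomial $\Psi(u,v)$ of degree at most $n$ is *admissible* if, at every grid point, it lies in $[0,n]$ and satisfies the DR inequalities.

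By sampling, we obtain estimates $\hat\Phi(y)$ and $\hat D_a(y)\in[0,1]$ at all grid points. They are *accurate* if all their errors are at most $\xi^2$. Let $\mathrm{err}(\Psi,x)$ be the largest of the numbers
$$|\Psi(y,y)-\hat\Phi(y)|,\qquad\Big|\partial_{u_j}\Psi(y,y)-\sum_{a\in N_j}x_a\hat D_a(y)\Big|,$$
over all $j$ and all grid points $y$. Define
$$\Gamma_\Pi(x)=\max_{\Psi\text{ admissible}}\big\{\Psi(\mathbf1,\mathbf0)-\mathrm{err}(\Psi,x)/\xi\big\}.$$

**Lemma 3.** *The function $\Gamma_\Pi$ is concave. Its value and a supergradient of $\ell_\infty$-norm at most $1/\xi$ can be computed in time $\xi^{-O(d)}$. If the estimates are accurate, then $\Gamma_\Pi(x)\ge F(x)-n\xi$ on $[0,1]^N$.*

*Proof.* The maximum is a feasible, bounded linear program in the coefficients of $\Psi$ and one error variable. It has $\xi^{-O(d)}$ variables and constraints. Since $x$ enters only the right-hand sides, and does so affinely, $\Gamma_\Pi$ is concave on $\mathbb R^N$ and an optimal dual solution gives a supergradient. If we keep $O(\log(1/\xi))$ bits of each estimate, a basic dual solution has bit length $\xi^{-O(d)}$, regardless of $x$.

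Changing one coordinate of $x$ by $\delta$ changes $\mathrm{err}$ by at most $|\delta|$, which gives the norm bound. Finally, $\Psi_x$ is admissible, and (3) gives $\mathrm{err}(\Psi_x,x)\le n\xi^2$. ∎

### 3.2 UNIVERSAL

We group elements by their approximate fractional value. Call the numbers $\epsilon^2(k/n)(1+\epsilon)^i$, for integers $i\ge0$, *levels*. For $x\in P$, let $\tilde x_a$ be the smallest level that is at least $(1-\epsilon)x_a$. Then $\tilde x_a\le\max\{\epsilon^2k/n,\,(1-\epsilon^2)x_a\}$, so
$$\tilde x\in P,\qquad \epsilon^2/n\le\tilde x_a\le1-\epsilon^2,\qquad0\le\tilde x_a-(1-\epsilon)x_a\le\epsilon.\tag{4}$$
Let $\Pi(x)$ be the partition of $N$ by the value of $\tilde x_a$. It has $d=O(\epsilon^{-1}\log(n/(\epsilon k)))$ parts.

> **Method 2: UNIVERSAL**
>
> Let $K$ consist of the $k$ elements of largest singleton value. Set $J=(n/\xi^2)^2$ and $x^1=0$. For $t=1,\dots,J$:
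>
> 1. Set $\Pi=\Pi(x^t)$, draw fresh estimates, and let $\Gamma_t=\Gamma_\Pi$.
> 2. For each grid point $y$ with $y^\Pi\in P$, round $y^\Pi$ with error $\xi$.
> 3. Obtain $x^{t+1}$ by a gradient step for $\Gamma_t$, with $\Lambda=1/\xi$.
>
> Return the best set $S$ among $K$ and the rounded sets, and
> $$U=\min\Big\{\sum_{a\in K}f(a),\ \ 2n\xi+\frac1J\sum_t\Gamma_t(x^t)\Big\}.$$

**The analysis.** Call a run *successful* if all estimates are accurate and all roundings meet their error bound. By Hoeffding's inequality and a union bound, polynomially many samples per estimate and per rounding make the success probability at least $1-2^{-n}$.

We first show that $U$ is valid (Lemma 4). We then identify structures that defeat every bounding method (Lemma 5) and extract one from the run (Lemma 6).

**Lemma 4.** *In a successful run, $U\ge\mathrm{OPT}$.*

*Proof.* Submodularity gives $\sum_{a\in K}f(a)\ge\mathrm{OPT}$. For an optimal set $O$, Lemma 3 and (1) give
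$$\mathrm{OPT}-n\xi\le\frac1J\sum_t\Gamma_t(\mathbf1_O)\le\frac1J\sum_t\Gamma_t(x^t)+\xi.\qquad∎$$

**Definition 3.** Fix part sizes $n_1,\dots,n_d$ with sum $n$. A *model* consists of a rational vector $p\in(0,1)^d$ with $\sum_jn_jp_j\le k$ and a strictly DR function $\Psi$ on $[0,1]^{2d}$. Its diagonal $H(y)=\Psi(y,y)$ must satisfy
$$\partial_{u_j}\Psi(y,y)=p_j\,\partial_jH(y)\quad\text{for all }j\text{ and }y.\tag{5}$$
Write $H_{\max}=\max\{H(y):\sum_jn_jy_j\le k\}$.

Let $N^M$ be a ground set with parts of sizes $Mn_j$. For $T\subseteq N^M$, let $y_j(T)$ be the fraction of part $j$ that lies in $T$. A class *realizes* the model if it contains functions $h_M(T)=H_M(y(T))$ on $N^M$ such that $H_M\to H$ in $C^2([0,1]^d)$ as $M\to\infty$.

Given $p$, we write $\bar y_j=p_ju_j+(1-p_j)v_j$.

**Lemma 5.** *If $\mathcal C$ realizes a model, then $\alpha^*(\mathcal C,k/n)\cdot\Psi(\mathbf1,\mathbf0)\le H_{\max}$.*

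*Proof.* We first interpolate between $H(\bar y)$ and $\Psi$. Constants in this proof may depend on the model.

Put $\Delta(u,v)=\Psi(u,v)-H(\bar y)$ and $s=\|u-v\|_2$. On the diagonal $u=v$ we have $\Delta=0$, and $\partial_{u_j}\Delta=0$ by (5). Differentiating along the diagonal gives $\partial_{v_j}\Delta=0$ there as well. The point $(\bar y,\bar y)$ is within distance $s$ of $(u,v)$, so Taylor's theorem gives
$$|\Delta|=O(s^2),\qquad\|\nabla\Delta\|=O(s).$$

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L\ge1$, put $\chi(u,v)=\chi_0(1+(\ln s)/L)$, extended by $0$ at $s=0$. This function is smooth, vanishes when $s\le e^{-L}$, and equals $1$ at $(\mathbf1,\mathbf0)$. Its first derivatives are $O(1/(Ls))$ and its second derivatives are $O(1/(Ls^2))$.

Let $G=H(\bar y)+\chi\Delta$. By the product rule, every partial derivative $\partial$ of order one or two satisfies
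$$\partial G=(1-\chi)\,\partial[H(\bar y)]+\chi\,\partial\Psi+O(1/L)$$
uniformly on the cube. Both $\Psi$ and $H(\bar y)$ are strictly DR. By compactness we can fix $L$ so that $G$ is strictly DR. Then $G_M=H_M(\bar y)+\chi\Delta$ is DR for all large $M$.

We now hide a set. Take $M$ such that all $p_jMn_j$ are integers. Choose $O\subseteq N^M$ uniformly among the sets containing a $p_j$ fraction of each part $j$, so that $|O|\le Mk$. For a set $T$, let $u_j(T)$ be the fraction of the elements of $O$ in part $j$ that lie in $T$. Let $v_j(T)$ be the corresponding fraction for the other elements of part $j$. For these vectors, $\bar y=y(T)$.

Define $g(T)=G_M(u(T),v(T))$. Since $G_M$ is DR, the marginal values of $g$ are nonnegative and nonincreasing. Also $g(\emptyset)=h_M(\emptyset)=0$, and
$$g(O)=H_M(p)+\Psi(\mathbf1,\mathbf0)-H(p)=\Psi(\mathbf1,\mathbf0)-o(1).$$
For any fixed $T$, Hoeffding's inequality for sampling without replacement gives $\|u(T)-v(T)\|_2\le e^{-L}$ except with probability $e^{-\Omega(M)}$. In that case $g(T)=h_M(T)$.

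Consider a bounding method with subexponentially many queries that certifies $\alpha$ on $(\mathcal C,k/n)$, and run it with budget $Mk$. Its queries to $h_M$ are independent of $O$. By a union bound, with probability $1-o(1)$ it receives the same answers from $g$, and so produces the same output.

The method is valid on $g$. Hence its output on $h_M$ is at least $\Psi(\mathbf1,\mathbf0)-o(1)$ with probability at least $2/3-o(1)$. Since $h_M\in\mathcal C$, the same output is at most $(H_{\max}+o(1))/\alpha$ with probability at least $2/3$. These events intersect for large $M$. Letting $M\to\infty$ proves the lemma. ∎

**Lemma 6.** *In a successful run, either $f(S)\ge(1-\epsilon)U$, or there is a model $(p,\Psi^*)$ on one of the partitions $\Pi(x^t)$ such that*
$$\Psi^*(\mathbf1,\mathbf0)\ge(1-2\epsilon)U\qquad\text{and}\qquad H_{\max}\le f(S)+4\epsilon .$$
*Every closed class containing $f$ realizes this model. Its diagonal is $H=\Phi+\epsilon Q$, where $Q=\sigma\tau-\gamma\tau^2$, $\tau=\sum_jn_jy_j/n$, and $\sigma,\gamma\in[0,3]$.*

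*Proof.* **A strictly submodular pair.** Let $\gamma$ be the maximum of $f_A(a)-f_{A+b}(a)$ over all sets $A$ and distinct $a,b\notin A$. If $\gamma\le\epsilon/n^2$, then
$$f(S)\ge f(K)\ge\sum_{a\in K}f(a)-n^2\gamma\ge U-\epsilon\ge(1-\epsilon)U,$$
and we are done. Otherwise fix $A,a,b$ attaining $\gamma$, and put $\sigma=1+f_A(a)+f_A(b)$. Since $\gamma\le\min\{f_A(a),f_A(b)\}$, we have $1+2\gamma\le\sigma\le3$. Thus $0\le Q\le3$ and $dQ/d\tau\ge1$.

**Making the fractional point constant on parts.** Choose a round with $\Gamma_t(x^t)\ge U-2n\xi$. Write $x=x^t$, and let $\Psi$ attain $\Gamma_t(x)$. Then $\Psi(\mathbf1,\mathbf0)\ge U-2n\xi$. Since $\Psi(\mathbf1,\mathbf0)\le n$ and $\Gamma_t(x)\ge-n\xi$, we also have $\mathrm{err}(\Psi,x)\le2n\xi$.

Let $p_j$ be the value of $\tilde x$ on $N_j$. By (4), $\sum_jn_jp_j\le k$, and $\tilde x=(1-\epsilon)x+\epsilon x'$ for some $x'\in[0,1]^N$. The polynomial $\Psi_1=(1-\epsilon)\Psi+\epsilon\Psi_{x'}$ is admissible. Define
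$$E_0(y)=\Psi_1(y,y)-\Phi(y),\qquad E_j(y)=\partial_{u_j}\Psi_1(y,y)-p_j\,\partial_j\Phi(y).$$
We have $\sum_{a\in N_j}\tilde x_aD_a=p_j\partial_j\Phi$. Together with (3) and the accuracy of the estimates, this shows that all these polynomials have absolute value at most $3n\xi$ on the grid.

**From the grid to the cube.** Call a quantity *negligible* if its absolute value is at most $n^{O(1)}\xi$, with an exponent independent of $C$.

Let $q$ have degree at most $n$ in at most $2n$ variables, and let $\|q\|$ be its supremum norm on the cube. By the Markov brothers' inequality, $\|\partial q\|\le2n^2\|q\|$ for every first derivative. Hence $q$ changes by at most $4n^3\xi\|q\|$ between a point and its nearest grid point. In particular, $\|q\|$ is at most twice the maximum of $|q|$ on the grid.

This has two consequences. First, $\|\Psi_1\|\le2n$, and $\Psi_1$ satisfies the DR inequalities on the whole cube up to a negligible error. Second, $E_0,\dots,E_d$ and their derivatives of order at most three are negligible on the whole cube.

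**Making (5) exact.** Define
$$W(u,v)=E_0(\bar y)+\sum_j(u_j-v_j)\big(E_j(\bar y)-p_j\,\partial_jE_0(\bar y)\big),$$
$$\Psi^*(u,v)=\Psi_1(u,v)-W(u,v)+\epsilon Q(\bar y).$$
On the diagonal, $W=E_0$ and $\partial_{u_j}W=E_j$. Therefore $\Psi^*$ has diagonal $H=\Phi+\epsilon Q$ and satisfies (5) exactly.

The function $W$ and its first two derivatives are negligible. By (4), every $u_j$ and $v_j$ has coefficient at least $\epsilon^2/n^2$ in $\tau(\bar y)$. Thus the first partial derivatives of $\epsilon Q(\bar y)$ are at least $\epsilon^3/n^2$, and its second partial derivatives are at most $-\epsilon^6/n^6$. For a large enough absolute constant $C$, these dominate all negligible errors. So $\Psi^*$ is strictly DR, and $(p,\Psi^*)$ is a model.

**The two values.** Using $U\ge1$, we get
$$\Psi^*(\mathbf1,\mathbf0)\ge(1-\epsilon)(U-2n\xi)-\|W\|\ge(1-2\epsilon)U .$$
Rounding a feasible $y$ down to the grid keeps it feasible and lowers $\Phi$ by at most $n\xi$. The method rounded that grid point with error $\xi$. Hence $H_{\max}\le f(S)+(n+1)\xi+3\epsilon\le f(S)+4\epsilon$.

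**Realization.** Let $\pi$ be a uniformly random injection of $N$ into $N^M$ that maps each $N_j$ into part $j$. The function $T\mapsto\mathbb E f(\pi^{-1}(T))$ lies in every closed class containing $f$. Write $f(T)=\sum_{B\subseteq T}\mu_B$ by Möbius inversion. With $y=y(T)$,
$$\mathbb E f(\pi^{-1}(T))=\sum_{B\subseteq N}\mu_B\prod_j\ \prod_{i=0}^{|B\cap N_j|-1}\frac{Mn_jy_j-i}{Mn_j-i}.$$
This polynomial in $y$ converges coefficientwise to $\Phi$, and hence also in $C^2$.

Similarly, restrict $f_A$ to $\{a,b\}$ and average over uniformly random injections of this pair into all of $N^M$. The limit is $(f_A(a)+f_A(b))\tau-\gamma\tau^2$. Doing the same with a single element of value $1$ gives $\tau$. Adding these two functions, each with weight $\epsilon$, to the first average realizes $H$. ∎

We can now prove the main result.

**Theorem 2.** *UNIVERSAL runs in time $(n/\epsilon)^{O(\epsilon^{-1}\log(n/(\epsilon k)))}$. For every monotone submodular $f$, with probability at least $1-2^{-n}$, it returns a feasible set $S$ and a bound $U\ge\mathrm{OPT}$ such that*
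$$f(S)\ge\big(\alpha^*(\mathcal C,k/n)-6\epsilon\big)\,U$$
*simultaneously for all closed classes $\mathcal C$ containing $f$.*

*Proof.* There are $\xi^{-O(1)}$ rounds, each taking time $\xi^{-O(d)}$. Consider a successful run. Lemma 4 gives $U\ge\mathrm{OPT}\ge1$. In the first case of Lemma 6, the claim follows from $\alpha^*\le1$. In the second case, Lemma 5 gives
$$\alpha^*(\mathcal C,k/n)\,(1-2\epsilon)\,U\le f(S)+4\epsilon,$$
and the claim follows again. ∎

The proof also explains the output on an individual input. Up to $O(\epsilon)$, any gap that the method reports on $f$ is unavoidable on an average of renamed copies of $f$ itself, perturbed by at most $3\epsilon\cdot\mathrm{OPT}$. This holds even for a bounding method designed for those particular averages.

## 4 Comparison with Benchmarks

### 4.1 LINEAR vs all bounding methods

The ratio in Theorem 1 cannot be improved.

**Proposition 1.** *For $c\in(0,1]$ and $r\ge2$, the class $\mathcal C_{c,r}$ of functions with curvature at most $c$ and arity at most $r$ satisfies $\alpha^*(\mathcal C_{c,r},1/r)=1-c(1-1/r)^r$.*

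*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $d=1$, $n=r$, $k=1$, $p=1/r$ and, for $\theta>0$,
$$\Psi(u,v)=(1-c)r\bar y+c\big[1-(1-u)(1-v)^{r-1}\big]+\theta(3\bar y-c\bar y^2).$$
This function is strictly DR. It satisfies (5) with diagonal
$$H(y)=(1-c)ry+c[1-(1-y)^r]+\theta(3y-cy^2).$$
The function $T\mapsto(1-c)|T|+c\min\{|T|,1\}$ on $r$ elements lies in $\mathcal C_{c,r}$. Averaging it, and its restrictions to two elements and to one element, as in Lemma 6 realizes $H$. As $\theta\to0$, we have $\Psi(1,0)\to1$ and $H_{\max}\to1-c\lambda_r$. Lemma 5 completes the proof. ∎

### 4.2 UNIVERSAL vs bounds from base sets

Finally, a better choice of base sets cannot replace the relaxation of Section 3. The bounds obtained by maximizing a convex combination of the $\ell_A$ over $P$ are at least as tight as the corresponding dual bounds of [4], so the following comparison covers those as well.

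**Proposition 2.** *Let $f(T)=\phi(|T|/n)$ with $\phi(t)=1-(1-t)^{4/3}$, and let $k=3n/4$. DUAL with any collection of base sets, and any convex combination of the $\ell_A$, give a bound of at least $1-o(1)$. In a successful run, UNIVERSAL gives a bound of at most $\frac{11}{12}/(1-2\epsilon)+o(1)$.*

Here $\mathrm{OPT}=1-4^{-4/3}$. For small $\epsilon$ and large $n$, the certified ratio therefore rises from below $0.843$ to above $0.919$.

*Proof.* We work on the scale $f(N)=1$. Let $A$ omit $b\ge1$ elements, and let $a\notin A$. By convexity of $t^{4/3}$, we have $f_A(a)\ge\frac43(b-1)^{1/3}n^{-4/3}$. Therefore
$$f(A)+\tfrac34\,b\,f_A(a)\ge1-n^{-1/3}.$$
All elements outside $A$ have the same marginal value, so DUAL's bound from $A$ is $\min\{1,\,f(A)+kf_A(a)\}$. This is at least $1-n^{-1/3}$. Since $m_a=n^{-4/3}$, we also have $\ell_A(\frac34\mathbf1)\ge1-2n^{-1/3}$. Both conclusions also hold for $A=N$. As $\frac34\mathbf1\in P$, the first claim follows.

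For UNIVERSAL, the first case of Lemma 6 gives $U\le\mathrm{OPT}/(1-\epsilon)$, which suffices. In the second case, the gradient of $\Psi^*$ is coordinatewise nonincreasing. Moving from $(t\mathbf1,t\mathbf1)$ to $(t\mathbf1,\mathbf0)$ and then to $(\mathbf1,\mathbf0)$, and using (5), gives
$$\Psi^*(\mathbf1,\mathbf0)\le H(t\mathbf1)-t\sum_j(1-p_j)\,\partial_jH(t\mathbf1)+(1-t)\sum_jp_j\,\partial_jH(\mathbf0).$$
On the present scale, the term $\epsilon Q$ is multiplied by $f(a)=O(1/n)$. By symmetry and the law of large numbers, $H(t\mathbf1)=\phi(t)+o(1)$ and $\partial_jH(t\mathbf1)=(n_j/n)(\phi'(t)+o(1))$. Take $t=7/8$ and use $\sum_jn_jp_j\le3n/4$. The right-hand side is then at most
$$\frac{15}{16}-\frac78\cdot\frac14\cdot\frac23+\frac18\cdot\frac34\cdot\frac43+o(1)=\frac{11}{12}+o(1).$$
Since $(1-2\epsilon)U\le\Psi^*(\mathbf1,\mathbf0)$, the proof is complete. ∎
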